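\documentclass[onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}
\title{The Scale of Positive Large Deviations in the Free-Energy\\ of the $\pm J$ Bethe-Lattice Spin-Glass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how rare it is for a Bethe-lattice spin glass to have a free energy above the typical one. Consider $N$ spins on a random regular graph of fixed degree $d\ge3$, with couplings $\pm1$, in zero field and at any temperature $0\le T<\infty$. We prove that a fixed positive excess per spin, smaller than the largest possible one, has probability $\exp[-\Theta(N\ln N)]$. Thus the natural scale of negative replica numbers is $\ln N$. The upper bound holds even when the signs are chosen after seeing the graph. It extends to a general class of antiferromagnets, and to the maximum cut and the independence number. We identify the scale of these deviations, but not their rate function.
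\end{abstract}

\maketitle

A disordered system can be atypical in two very different ways. To lower its free energy it is enough to favor one configuration, and the cost in probability is exponential in the number $N$ of spins. To raise it one must spoil all the good configurations together, and even the order of magnitude of this cost is hard to guess. There are several reasons to study the second kind of deviation:
\begin{itemize}
\item It is the part of the distribution described by a negative number of replicas.
\item Its scale is sensitive to the connectivity, so it can separate models whose typical behavior is similar.
\item It measures how much freedom an adversary needs to make a random optimization problem more frustrated than chance does.
\end{itemize}

Both kinds of deviation are encoded in the function
\begin{equation}
\Phi_N(n)=-\frac{1}{\beta nN}\ln\E\,Z^n ,
\end{equation}
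where $Z$ is the partition function and $\E$ is the average over the samples. For the Sherrington-Kirkpatrick (SK) model and $n>0$, Parisi and Rizzo \cite{PR1} extended a computation of Kondor \cite{Kon} to all temperatures. This side of the distribution now has a substantial rigorous theory \cite{Tal,CGKLM,AL1,Pei}. Ref.~\cite{PR1} ends by proposing further problems, among them positive deviations and Bethe lattices.

In the SK model replica theory gives $\Phi_N(n)\to f_{typ}$, the typical free energy, for every fixed $n<0$ \cite{DFM}. Positive deviations were then predicted to have probability $\exp[-\Theta(N^2)]$ \cite{PR2}. For spherical models this speed was established in \cite{HS}.

Large deviations on Bethe lattices were studied by the cavity and replica methods in \cite{Riv,PR3}. For fixed degree and couplings $\pm1$, Ref.~\cite{PR3} predicts again that $\Phi_N(n)\to f_{typ}$ at fixed $n<0$. This says that positive deviations are less than exponentially likely, but it does not give their scale. At low temperature the best published bound we know is the martingale estimate $e^{-cN}$ \cite{Wor}. Local algorithms give bounds for all graphs of large girth, but these are known to match the random graph only asymptotically in the degree \cite{EMS}.

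In this letter we prove that the scale is $N\ln N$, for every degree $d\ge3$ and every temperature $0\le T<\infty$. No assumption on the breaking of replica symmetry is needed.

We begin with the definitions. Throughout, $d\ge3$ is fixed and $dN$ is even. Let $G$ be a uniformly random simple $d$-regular graph on $[N]=\{1,\dots,N\}$, and let the $J_e$ be independent uniform signs. We put
\[
Z=\sum_{\sigma\in\{\pm1\}^N}\exp\Big(\beta\sum_{e=uv}J_e\sigma_u\sigma_v\Big),\qquad f(G,J)=-\frac{\ln Z}{\beta N}.
\]
For $\beta=\infty$, $f(G,J)$ is the ground state energy per spin. It differs from the value at finite $\beta$ by at most $\ln2/\beta$. The variable $f(G,J)$ converges in probability to a constant $f_{typ}$ (see Appendix~\ref{app:sg}). Let $f_{max}$ be the supremum of $f$ over all finite simple $d$-regular graphs and all signs, and let $\Delta_*=f_{max}-f_{typ}$. No sample has an excess larger than $\Delta_*$.

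\begin{theorem}\label{thm:sg}
Let $d\ge3$ and $0<\beta\le\infty$. Then $\Delta_*>0$, and for every $0<\Delta<\Delta_*$ there is $c>0$ such that, for large $N$,
\begin{equation}\label{main}
\exp\Big[-\Big(\frac{d\Delta}{2\Delta_*}+o(1)\Big)N\ln N\Big]
\le\PP\big(f(G,J)\ge f_{typ}+\Delta\big)
\le\PP\big(\max_{J}f(G,J)\ge f_{typ}+\Delta\big)
\le e^{-cN\ln N}.
\end{equation}
\end{theorem}

The difficult part is the last inequality, which we prove for a wider class of models. A symmetric kernel $\psi$ is \emph{conditionally negative semidefinite} (CND) if $\sum a_sa_{s'}\psi(s,s')\le0$ whenever $\sum a_s=0$. An \emph{antiferromagnet} consists of a finite set $S$, weights $\lambda:S\to(0,\infty)$ and a CND kernel $\psi:S^2\to(0,\infty)$. The antiferromagnetic Ising and Potts models, with or without a uniform field, are examples. Let $\Gamma$ be the group of permutations $\gamma$ of $S$ such that $\psi(\gamma s,\gamma s')=\psi(s,s')$ for all $s,s'$.

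It is convenient to represent a graph as a pairing $G$ of the half-edges $[N]\times[d]$. A uniform pairing gives a simple graph with probability bounded away from zero, and that graph is then uniform \cite{Wor}. Upper bounds for pairings therefore pass to simple graphs. A \emph{sample} is a pair $\sG=(G,g)$, where the \emph{twist} $g$ assigns an element of $\Gamma$ to each half-edge. We set
\[
F(G,g)=\ln\sum_{\sigma\in S^N}\prod_v\lambda(\sigma_v)\prod_{\{(u,i),(v,j)\}\in G}\psi(g_{u,i}\sigma_u,g_{v,j}\sigma_v).
\]
For a uniform pairing, $F(G,\mathrm{id})/N$ converges in probability to a constant $\phi$ \cite{BGT,Sal}.

\begin{theorem}\label{thm:af}
Fix $d\ge3$ and an antiferromagnet. For every $\epsilon>0$ there is $c>0$ such that, for a uniform pairing $G$ and large $N$,
\[
\PP\big(\min_gF(G,g)\le N(\phi-\epsilon)\big)\le N^{-cN}.
\]
\end{theorem}

The proof occupies Appendices~\ref{app:cav}--\ref{app:peel}, and its idea is as follows. Suppose that many graphs have $F$ well below $N\phi$. We remove $L$ spins at a time and join their neighbors in pairs. If the $d$ neighbors of a removed spin behave as independent draws from $d$ populations, interpolation shows that $F$ drops by nearly $L\phi$ or more. The whole deficit then survives in a smaller graph. After a bounded number of rounds, each removing a fixed fraction of the spins, the deficit per spin is impossibly large.

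In an atypical graph this independence can fail. We restore it by sorting the spins into classes and removing together only spins of the same class. This biases the smaller graph, so the number of classes must be controlled. The main new step, Proposition~\ref{prop:classes}, shows that $N^{O(\rho)}$ classes suffice outside a set of graphs of probability $N^{-c\rho N}$, for every small $\rho$. The two exponents are proportional, and this is why the scale $N\ln N$ survives the iteration.

The other tools are known. The interpolation is that of \cite{GT,FL,BGT}, in the form given by Salez \cite{Sal}. Its use to bound a cavity increment follows \cite{ASS,CP}, and a comparison with disconnected subsystems is used for multi-species models in \cite{BS}. We also use the pinning argument of \cite{Mon,RT} and Marton's coupling \cite{Mar}. The classes play the role of Wyner's common variable \cite{Wyn}.

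For $\psi(s,s')=e^{-\beta ss'}$ and $\lambda=1$, twists produce all choices of the signs $J$. To apply Theorem~\ref{thm:af} to the spin glass we need the following auxiliary identity. It is part of a conjecture of Zdeborov\'a and Boettcher \cite{ZB}, and we give a proof in Appendix~\ref{app:sg}.

\begin{proposition}\label{prop:sg}
For the zero-field Ising antiferromagnet with $0<\beta<\infty$ one has $\phi=-\beta f_{typ}$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:sg}]
The upper bound follows from Theorem~\ref{thm:af} and Proposition~\ref{prop:sg} when $\beta$ is finite. The case $\beta=\infty$ follows by uniform approximation.

To prove $\Delta_*>0$, let $\phi_K(\beta)$ be $\ln Z$ per spin for the complete graph $K_{d+1}$ with all $J_e=-1$. Then $\phi_K'=-\frac d2\langle\sigma_1\sigma_2\rangle$. Since $\langle(\sum\sigma_v)^2\rangle\ge0$, we have $\phi_K'\le\frac12$. Given that the other spins have sum $h$, the odds of $\sigma_1=\sigma_2$ are $e^{-2\beta}\cosh2\beta h$. Hence also $\phi'_K<\frac d2\tanh\beta$ for $\beta>0$.

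Now put $t=\tanh\beta$ and suppose $(d-1)t<1$. If an edge $uv$ of $G$ lies on no cycle of length at most $k$, then after its deletion $|\langle\sigma_u\sigma_v\rangle|\le\sum_{j\ge k}((d-1)t)^j$. Indeed, this correlation is bounded in absolute value by the ferromagnetic one \cite{Gin}, which is at most the sum of $t^{\rm length}$ over self-avoiding paths from $u$ to $v$ \cite{Fis}. Random regular graphs have $o(N)$ short cycles, so $\phi'(\beta)=\frac d2t$ in this range. By convexity the slope of $\phi$ is at least $\frac{d}{2(d-1)}>\frac12$ beyond it. Since $\phi(0)=\phi_K(0)$, we conclude that $(\phi-\phi_K)/\beta$ is positive for all $\beta>0$ and in the limit $\beta\to\infty$. Thus $\Delta_*>0$.

For the lower bound, fix $\theta\in(\Delta/\Delta_*,1)$. Choose a finite signed simple $d$-regular graph whose free energy per spin $f_0$ satisfies $\theta(f_0-f_{typ})>\Delta$. Prescribe disjoint copies of it on the first $\theta N+O(1)$ vertices. There are $N^{dN/2}e^{O(N)}$ simple $d$-regular graphs on $N$ vertices, so the prescription has probability $N^{-d\theta N/2}e^{O(N)}$. Conditionally on it, the other vertices carry an ordinary random sample. Hence $f\ge f_{typ}+\Delta$ with conditional probability tending to one. Finally let $\theta\downarrow\Delta/\Delta_*$.
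\end{proof}

In the language of replicas, the whole passage from typical to extreme samples takes place when $|n|$ is of order $\ln N$.

\begin{corollary}
Let $d\ge3$, $0<\beta<\infty$ and $n=n_N<0$. If $|n|/\ln N\to0$, then $\Phi_N(n)\to f_{typ}$. If $|n|/\ln N\to\infty$, then $\Phi_N(n)\to f_{max}>f_{typ}$.
\end{corollary}

\begin{proof}
The function $\Phi_N(n)=(\beta|n|N)^{-1}\ln\E e^{\beta|n|Nf}$ is nondecreasing in $|n|$ and lies between $\E f$ and $f_{max}$. In the first case we may therefore assume $|n|\ge1$. We then use
\[
\E Z^n\le e^{\beta|n|N(f_{typ}+\Delta)}+e^{\beta|n|Nf_{max}-cN\ln N}
\]
and let $\Delta\downarrow0$ after $N\to\infty$. In the second case \eqref{main} gives $\Phi_N(n)\ge f_{typ}+\Delta-O(\ln N/|n|)$ for every $\Delta<\Delta_*$.
\end{proof}

The same scale governs two classical optimization problems. It implies that an adversary gains little even by selecting the edges from a random graph of polynomially large degree.

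\begin{corollary}
Let $d\ge3$. Let $\alpha(G)$ be either the independence number or the maximum cut, and let $\alpha_d$ be the limit of $\alpha(G)/N$ for random $d$-regular graphs.

(i) For every sufficiently small $\epsilon>0$, $\PP\big(\alpha(G)\le(\alpha_d-\epsilon)N\big)=\exp[-\Theta(N\ln N)]$.

(ii) For every $\epsilon>0$ there is $a>0$ with the following property. In an Erd\H os-R\'enyi graph of mean degree at most $N^a$, with probability tending to one, every $d$-regular spanning subgraph has $\alpha>(\alpha_d-\epsilon)N$.
\end{corollary}

\begin{proof}
For independent sets take $S=\{0,1\}$, $\lambda(s)=e^{\beta s}$ and $\psi(s,s')=e^{-\beta ss'}$. For cuts take $\lambda=1$ and $\psi(s,s')=e^{\beta\mathbf 1\{s\ne s'\}}$. Both kernels are CND, and $|F(G,\mathrm{id})/\beta-\alpha(G)|\le N\ln2/\beta$. Theorem~\ref{thm:af} with large $\beta$ gives the upper bound $N^{-cN}$ for every $\epsilon>0$.

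For the lower bound in (i) we prescribe copies of $K_{d+1}$ as above. Its cut density is below the typical one by the comparison of $\phi_K$ and $\phi$. Its independence ratio is $1/(d+1)$, while the typical one is at least $1/d$ by Brooks' theorem.

In (ii), the expected number of exceptional subgraphs is at most $N^{-cN}N^{dN/2}N^{(a-1)dN/2}e^{O(N)}$. This tends to zero for $a=c/d$.
\end{proof}

To summarize, positive deviations on the $\pm J$ Bethe lattice live on a scale of their own, between the scale $N$ of negative deviations and the scale $N^2$ associated with fully connected models. Producing one requires a finite fraction of the whole entropy of the graph, and the signs alone can never do it. The rate function on this scale remains open, including its existence. Our constant $c$ is very small for small $\Delta$, and it would be interesting to know whether the linear dependence on $\Delta$ in the lower bound of \eqref{main} is the true one.

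\appendix

\section{Interpolation and the Cavity Increment}\label{app:cav}

In Appendices~\ref{app:cav}--\ref{app:peel} the antiferromagnet is fixed, and we may assume $|S|\ge2$. We rescale $\lambda$ so that $\sum_s\lambda(s)=1$. The definition of $F$ applies also to partial pairings, and isolated vertices now contribute nothing to it. The letter $C$ denotes constants depending only on $d,S,\lambda,\psi$. Adding or deleting an edge changes $F$, and the logarithm of each Gibbs probability, by at most $C$.

The first lemma is a version of Proposition~3 of \cite{Sal}. We recall its proof.

\begin{lemma}\label{lem:int}
Let $V_1,V_2$ be disjoint sets of size $k$, and let $\Psi$ be a function on the partial matchings of $V_1\cup V_2$. Suppose that, for each matching, the increment of $\Psi$ on adding a pair of unmatched points is given by a CND kernel on those points, bounded in absolute value by $C_0$. Then
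\[
\E\Psi(\text{uniform bijection between $V_1$ and $V_2$})\ge\E\Psi(\text{independent uniform maximal matchings of $V_1$ and $V_2$})-O(C_0k^{2/3}).
\]
\end{lemma}

\begin{proof}
Let $\Psi(i,j,l)$ be the mean over matchings with $i$ pairs in $V_1$, $j$ pairs in $V_2$ and $l$ pairs across. It is $C_0$-Lipschitz in each argument. Suppose that at least $t$ points are unmatched on each side. Apply the CND inequality to the difference of the uniform distributions on these two sets. Discarding the diagonal terms gives
\[
\Psi(i,j,l+1)\ge\tfrac12\Psi(i+1,j,l)+\tfrac12\Psi(i,j+1,l)-2C_0/t.
\]
We may assume that $k$ is large, and take $t=\lceil k^{2/3}\rceil$. Start at $(0,0,k-2t)$. At each step decrease $l$ by one and increase $i$ or $j$ according to a fair coin. Stop when $l=0$ or $|i-j|=t$. The numbers of unmatched points are $2t\pm(i-j)$, so the inequality applies at each step. By Kolmogorov's inequality, $|i-j|$ reaches $t$ with probability at most $k/t^2$. Otherwise we end within $O(t)$ of $(k/2,k/2,0)$. The total error is $C_0\,O(t+k/t+k^2/t^2)$.
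\end{proof}

If a positive kernel $a$ is CND, then so is $\ln a=\int_0^\infty(e^{-y}-e^{-ya})\,dy/y$, because $e^{-ya}$ is positive semidefinite by Schoenberg's theorem. Averages of CND kernels are CND. Hence Lemma~\ref{lem:int} applies to increments of the form $\ln\langle\psi(\tau,\tau')\rangle$, for any family of $S$-valued random variables $\tau$.

For even $L$ and an array $\tau\in S^{L\times d}$ put
\[
\mathcal S(\tau)=\prod_{l=1}^L\sum_{s\in S}\lambda(s)\prod_{i=1}^d\psi(s,\tau_{l,i}),\qquad
\mathcal E(\tau)=\prod_{l=1}^{L/2}\prod_{i=1}^d\psi(\tau_{2l-1,i},\tau_{2l,i}).
\]
The first weight attaches $L$ new spins to the entries of $\tau$. The second joins the entries in pairs. For a probability measure $\varpi$ on $S^{L\times d}$, the \emph{cavity increment} is
\[
Y(\varpi)=\ln\varpi(\mathcal S)-\ln\varpi(\mathcal E),\qquad |Y|\le CL.
\]

\begin{lemma}\label{lem:cav}
Given $\epsilon>0$, the following holds for all large even $L$. Let $\varpi$ be any random measure whose law is invariant under permuting the $L$ entries of any one column. Then $\E Y(\varpi)\ge L(\phi-\epsilon)+10$.
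\end{lemma}

\begin{proof}
Introduce $L$ spins with weights $\lambda$ and $d$ half-edges each. By invariance, $\E\ln\varpi(\mathcal S)$ is unchanged if, for each $i$, their $i$-th half-edges are joined to column $i$ by an independent uniform bijection. Apply Lemma~\ref{lem:int} to these $d$ bijections in turn. Each column is then matched within itself. The new spins form a separate graph $R_L$, the union of $d$ independent uniform perfect matchings. Using invariance again,
\[
\E Y(\varpi)\ge\E F(R_L,\mathrm{id})-CL^{2/3}.
\]
For $d\ge3$, $R_L$ is simple with probability bounded away from zero, and conditionally on this it is contiguous to the uniform simple $d$-regular graph \cite{Jan,MRRW,Wor}. Thus $F(R_L,\mathrm{id})/L=\phi+o(1)$ with probability bounded away from zero. By Azuma's inequality this variable concentrates around its mean, so the mean tends to $\phi$.
\end{proof}

We now choose the constants. Fix $\epsilon\in(0,1)$ and an $L$ given by Lemma~\ref{lem:cav}. Approximate the logarithm within $1$ by a polynomial, of some degree $\ell\ge1$, on a compact subinterval of $(0,\infty)$ containing the values of $\mathcal S$ and $\mathcal E$. Put
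\[
\X=(S^\ell)^d,\qquad\Lambda=\ln|\X|.
\]
Expanding the polynomial in $\ell$ replicas gives a function $\Theta$ on $(S^{L\times d})^\ell=\X^L$ such that
\begin{equation}\label{poly}
|Y(\varpi)-\varpi^{\otimes\ell}(\Theta)|\le2\quad\text{for all }\varpi.
\end{equation}
Choose $\eta\in(0,1)$ with $2\|\Theta\|_\infty\sqrt{3L\eta}\le1$. Then choose $\delta>0$ small, an integer $D$ large and $w>0$ small, in this order, as required below. Finally put
\begin{equation}\label{sizes}
m=\lfloor\delta N\rfloor+L,\qquad b=\lfloor m/D\rfloor,\qquad r=\lfloor\rho\ln N\rfloor,\qquad 0<\rho\le\frac1{10dL\Lambda}.
\end{equation}
Thus $|\X|^r\le N^{1/(10dL)}$. It is essential that $L,\ell,\eta,\delta,D,w$ do not depend on $\rho$. Asymptotic notation refers to $N\to\infty$ with all these constants fixed, and is uniform in the samples.

\section{Sorting the Spins into Classes}\label{app:sort}

Let $\sG=(G,g)$ be a sample. For $A\subset[N]$, let $\sG^A$ be obtained by deleting all edges incident to $A$, and let $\mu_A$ be its Gibbs measure on $S^N$. If $(v,i)$ is paired with $(v',j)$, define
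\[
\tau_{v,i}(\sigma)=g_{v,i}^{-1}g_{v',j}\,\sigma_{v'},
\]
so that this edge has weight $\psi(\sigma_v,\tau_{v,i})$. For $\ell$ replicas $\bs=(\sigma^1,\dots,\sigma^\ell)$, let $X(v,\bs)\in\X$ have $i$-th component $(\tau_{v,i}(\sigma^1),\dots,\tau_{v,i}(\sigma^\ell))$.

We write $H$ and $I$ for entropy and mutual information, and $\|\cdot\|$ for total variation distance. Let $\xi=(\xi_1,\dots,\xi_k)$ have law $\Pi$ on $\X^k$, and let $\xi^i$ be the list of the $i$-th components of its entries. The \emph{total correlation}
\[
\T(\Pi)=\sum_{i=1}^dH(\xi^i)-H(\xi)\in[0,k\Lambda]
\]
is the relative entropy of $\Pi$ with respect to the product of the laws of $\xi^1,\dots,\xi^d$. Let $\bar d(\Pi,\Pi')$ be the least expected fraction of differing entries in a coupling of two laws on $\X^k$. This is a metric, bounded by $\|\Pi-\Pi'\|$. Fano's inequality, applied entry by entry, gives
\begin{equation}\label{fano}
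|\T(\Pi)-\T(\Pi')|\le(d+1)(2+\Lambda)\,k\,\bar d(\Pi,\Pi')^{1/2}.
\end{equation}

We first identify the exceptional graphs, by means of a \emph{reference experiment}. Draw independent uniform vertices $\bv=(v_1,\dots,v_b)$, and let $B$ be the set of their values. Independently for each $s\le r$, form $A_s$ by adding $m-b$ independent uniform vertices to $B$, and draw $\bs_s$ from $\mu_{A_s}^{\otimes\ell}$. For $v\in B$ consider the list $(X(v,\bs_s))_{s\le r}$. Whenever $(v,i)$ is paired with a half-edge of $B$, replace the $i$-th components in this list by a fixed symbol. Let $\Pi_B$ be the empirical law of these lists over $v\in B$, and put
\[
\mathcal A=\{|B|\ge b/2,\ \T(\Pi_B)>\eta r\}.
\]
Call a pairing $G$ \emph{good} if it has at most $N/D$ loops and $\PP(\mathcal A\mid G,g)\le e^{-\eta rb/4}$ for every twist $g$.

\begin{lemma}\label{lem:good}
For large $N$, a uniform pairing fails to be good with probability at most $e^{-c_1rN}$, where $c_1=\eta\delta/(10D)$.
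\end{lemma}

\begin{proof}
Take $g$ uniform as well, and condition on $B,A_1,\dots,A_r$. For each $i$, permute the half-edges $B\times\{i\}$, carrying along their partners and twists. This preserves the law of the sample and leaves every $\mu_{A_s}$ unchanged. It permutes the $i$-th components of the lists among the vertices of $B$. We may therefore compute the probability of $\mathcal A$ after applying $d$ independent uniform permutations, with everything else fixed.

Let $k=|B|$. The number of sequences of length $k$ with a given attainable empirical law $\Pi$, on an alphabet of size at most $|\X|^r$, lies between $(k+1)^{-|\X|^r}e^{kH(\Pi)}$ and $e^{kH(\Pi)}$. Hence the permutations produce a given joint law $\Pi$ with probability at most $(k+1)^{d|\X|^r}e^{-k\T(\Pi)}$. There are at most $(k+1)^{|\X|^r}$ such laws, so
\[
\PP(\mathcal A)\le e^{o(N)-\eta rb/2}.
\]
By Markov's inequality and a union bound over the $|\Gamma|^{dN}$ twists, the second condition of goodness fails with probability at most $e^{CN-\eta rb/4}$. A union bound over sets of $\lceil N/D\rceil$ loops shows that the first fails with probability at most $e^{CN}N^{-N/D}$. The claim follows because $r\to\infty$ and $r\le\ln N$.
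\end{proof}

From now on let $\sH$ be a partial sample on $[N]$, obtained from $\sG$ by deleting and adding at most $2dwN$ edges in total. Let $\tilde\mu_A$ be the Gibbs measure of $\sH^A$. The functions $\tau_{v,i}$ and $X$ are still those of $\sG$.

A probability $\nu$ on $[N]$ defines two random measures on $S^{L\times d}$.
\begin{itemize}
\item Draw $L$ vertices $u_l$ from $\nu$ and $m-L$ uniform vertices, all independently, and let $A$ be the set of all $m$ values. Then $\varpi_\nu$ is the law of the array $(\tau_{u_l,i})_{l,i}$ under $\tilde\mu_A$.
\item Draw $dL$ vertices $u_{l,i}$ from $\nu$ and $m-dL$ uniform vertices, and define $A$ in the same way. Then $\varpi'_\nu$ is the law of $(\tau_{u_{l,i},i})_{l,i}$ under $\tilde\mu_A$.
\end{itemize}
The first describes the actual removal of $L$ spins. The second has the invariance required by Lemma~\ref{lem:cav}.

\begin{proposition}\label{prop:classes}
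Let $N$ be large and $G$ good. For every $g$ and $\sH$ as above, the uniform law on $[N]$ is a mixture $\sum_j\pi_j\nu_j$ of at most $|\X|^r$ probability measures such that
\begin{equation}\label{classes}
\sum_j\pi_j\big\|\E\varpi_{\nu_j}^{\otimes\ell}-\E(\varpi'_{\nu_j})^{\otimes\ell}\big\|\le\sqrt{3L\eta}.
\end{equation}
Consequently $\sum_j\pi_j\E Y(\varpi_{\nu_j})\ge L(\phi-\epsilon)+5$.
\end{proposition}

We call the class $j$ \emph{heavy} if $\pi_j\ge|\X|^{-2r}$. The other classes have total weight at most $|\X|^{-r}=o(1)$. Since $\pi_j\nu_j(v)\le1/N$, a heavy class satisfies
\begin{equation}\label{heavy}
\nu_j(v)\le|\X|^{2r}/N\quad\text{for all }v.
\end{equation}

Goodness concerns $r$ experiments that share the deleted set $B$, whereas the proposition concerns a fresh deleted set. The next lemma lets us pass from one situation to the other.

Draw independent uniform vertices $u_1,\dots,u_m$, then draw $\bs$ from $\tilde\mu_{\{u_1,\dots,u_m\}}^{\otimes\ell}$, and put $X_k=X(u_k,\bs)$. The pairs $(u_k,X_k)$ are exchangeable. Write $x_p=(u_k,X_k)_{k\le p}$ and $\bu=(u_1,\dots,u_b)$. Once $p$ is chosen, we call $x=x_p$ the \emph{pinning}. Let $q^x_v$ be the law of $X_{p+1}$ given $x$ and $u_{p+1}=v$, defined arbitrarily on null events. Let $q'_k$ be the law of $X_k$ given $(x,\bu)$.

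\begin{lemma}\label{lem:pin}
For large $N$ there is $p\le\sqrt N$ with the following properties.

(a) The law of $(u_{p+k},X_{p+k})_{k\le dL}$ is within $O(N^{-1/4})$ in total variation of the following one. Draw $x$, draw the vertices independently and uniformly, and then draw the labels independently from the laws $q^x_{u_{p+k}}$.

(b) For $p<k\le b$, $\ \E\|q'_k-q^x_{u_k}\|\le\sqrt{2\Lambda/D}$.

(c) For $p<k<k'\le b$, the law of $(X_k,X_{k'})$ given $(x,\bu)$ is at mean distance $O(N^{-1/4})$ from $q'_k\otimes q'_{k'}$.
\end{lemma}

\begin{proof}
Put $p_0=\lfloor\sqrt N\rfloor$ and, for $p\le p_0+dL$,
\[
h_p=H(X_{p+1}\mid x_p,u_{p+1}),\qquad h'_p=H(X_{p+1}\mid x_p,\bu),\qquad\iota_p=I(u_{p+1};x_p).
\]
By exchangeability $h_p$ and $h'_p$ are nonincreasing, and $0\le h'_p\le h_p\le\Lambda$.

The informations that a variable carries about several independent variables add up to at most its information about all of them together. Applied to $u_{p+1},\dots,u_m$, this gives $\iota_p\le p\Lambda/(m-p)=O(N^{-1/2})$. Applied to $D$ disjoint blocks of length $b-p_0$ among $u_{p_0+1},\dots,u_m$, it gives $I(X_{\le p_0};\bu\mid u_{\le p_0})\le p_0\Lambda/D$. Since $H(x_{p+1}\mid x_p)=\ln N-\iota_p+h_p$, the chain rule yields
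\[
\sum_{p<p_0}(h_p-h'_p)=I(X_{\le p_0};\bu\mid u_{\le p_0})+\sum_{p<p_0}\iota_p\le p_0\Lambda/D+O(1).
\]
Moreover, by telescoping,
\[
\sum_{p<p_0}\big[(h_p-h_{p+dL})+(h'_p-h'_{p+1})\big]\le(dL+1)\Lambda.
\]
By Markov's inequality there is $p<p_0$ for which $h_p-h'_p\le4\Lambda/D$ and the last bracket is $O(N^{-1/2})$.

The mean relative entropies, conditional on $x$, corresponding to (a), (b) and (c) are respectively
\[
\sum_{k=0}^{dL-1}(h_p-h_{p+k}+\iota_{p+k}),\qquad h_p-h'_p,\qquad h'_p-h'_{p+1}.
\]
Pinsker's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:classes}]
Take $p$ from Lemma~\ref{lem:pin}, and let $x^1,\dots,x^r$ be independent copies of the pinning. Consider the random law on $\X^r$
\[
\Pi_0=\frac1N\sum_{v\in[N]}\ \bigotimes_{s\le r}q_v^{x^s}.
\]
The first three steps prove that
\begin{equation}\label{small}
\E\T(\Pi_0)\le3\eta r,
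\end{equation}
and the fourth constructs the classes.

\emph{Step 1: a common deleted set for independent pinnings.} Marton's inequality \cite{Mar} states that a law on sequences of length $b$, with relative entropy $R$ with respect to a product law, can be coupled to that law with mean Hamming distance at most $\sqrt{bR/2}$. The law of $\bu$ given $x$ has mean relative entropy at most $H(x)=O(\sqrt N\ln N)$ with respect to the uniform law.

Draw a uniform $\bv\in[N]^b$ independently of the pinnings, and let $B$ be the set of its values. Independently for each $s$, use the coupling associated with $x^s$ to draw $\bu^s$ given $\bv$. Its mean Hamming distance from $\bv$ is $O(N^{3/4}\sqrt{\ln N})$. Let $\mathcal F$ be generated by $\bv$ and all the $(x^s,\bu^s)$. Given $\mathcal F$, draw $(u^s_{b+1},\dots,u^s_m,\bs_s)$, independently for each $s$, from its conditional law given $(x^s,\bu^s)$. Each copy separately has the law considered in Lemma~\ref{lem:pin}. We mark its variables with the superscript $s$, and we define $\Pi_B$ from $B$ and the $\bs_s$ as before.

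\emph{Step 2: comparison with the reference experiment.} With probability $1-o(1)$, for every $s$ the vectors $\bu^s$ and $\bv$ differ in at most $wN$ places, and $\PP(x=x^s\mid\bu=\bu^s)\ge e^{-wN}$. The first assertion follows from Markov's inequality and $r=O(\ln N)$. The second holds because $x$ takes at most $|\X|^p=e^{o(N)}$ values given $\bu$.

On this $\mathcal F$-measurable event, conditioning on $x^s$ multiplies probabilities by at most $e^{wN}$. Replacing $\sH$ by $\sG$ and $\bu^s$ by $\bv$ alters at most $CwN$ edges. Hence the conditional law of $(\bs_1,\dots,\bs_r)$ is at most $e^{C\ell wNr}$ times its law given $\bv$ in the reference experiment. Since $G$ is good,
\[
\PP(\mathcal A)\le o(1)+e^{C\ell wNr-\eta rb/4}=o(1),
\]
provided that $C\ell w<\eta\delta/(8D)$. Also $|B|\ge b/2$ with probability $1-o(1)$ when $D\ge4$. Therefore $\E\T(\Pi_B)\le2\eta r$ for large $N$.

\emph{Step 3: $\Pi_0$ is close to $\Pi_B$.} Let ${\rm av}_k$ denote the average over $p<k\le b$, and put
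\[
\Pi_1={\rm av}_k\bigotimes_sq^{x^s}_{v_k},\qquad
\Pi_2={\rm av}_k\bigotimes_s(q'_k)^s,\qquad
\Pi_3={\rm av}_k\,\delta_{(X^1_k,\dots,X^r_k)}.
\]
The $v_k$ are independent and uniform given the pinnings. A variance bound at each point of $\X^r$ thus gives $\E\|\Pi_0-\Pi_1\|\le|\X|^r/\sqrt{b-p}=o(1)$. By Lemma~\ref{lem:pin}(b) and the coupling,
\[
\E\bar d(\Pi_1,\Pi_2)\le\sqrt{2\Lambda/D}+o(1).
\]
Next, $\Pi_2=\E[\Pi_3\mid\mathcal F]$. The copies are independent given $\mathcal F$. By Lemma~\ref{lem:pin}(c), the conditional law of the lists with two distinct indices $k,k'$ is therefore at mean distance $O(rN^{-1/4})$ from the product of its marginals. Another variance bound gives
\[
\E\|\Pi_2-\Pi_3\|\le|\X|^r\,O\big((rN^{-1/4})^{1/2}\big)=o(1).
\]
Finally, we pass from $\Pi_3$ to $\Pi_B$ by three changes. Replacing $u^s_k$ by $v_k$ costs $o(1)$ in mean $\bar d$-distance. Inserting the fixed symbol costs at most $(d+1)/D$, since $b\le N/D$ and $G$ has at most $N/D$ loops. Replacing ${\rm av}_k$ by the average over the set $B$ costs at most $1/D+o(1)$. Altogether
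\[
\E\bar d(\Pi_0,\Pi_B)\le\sqrt{2\Lambda/D}+(d+2)/D+o(1).
\]
For $D$ large, \eqref{fano} gives $\E|\T(\Pi_0)-\T(\Pi_B)|\le\eta r$. This proves \eqref{small}.

\emph{Step 4: the classes.} Given the pinnings, draw a uniform vertex $v$ and then independent labels $\xi_s$ with laws $q_v^{x^s}$. The list $\xi$ has law $\Pi_0$. Conditioning reduces entropy, so
\[
\T(\Pi_0)\ge\sum_{s\le r}\Big[\sum_{i\le d}H(\xi^i_s\mid\xi_{<s})-H(\xi_s\mid\xi_{<s})\Big].
\]
By \eqref{small} we can fix $s$ and $x^1,\dots,x^{s-1}$ so that the $s$-th bracket, averaged over $x^s$, is at most $3\eta$. Let $j$ run over the possible values of $\xi_{<s}$. Let $\pi_j$ be their probabilities and $\nu_j$ the corresponding conditional laws of $v$. With $Q^x_j=\sum_v\nu_j(v)q^x_v$, our choice says that
\begin{equation}\label{tc}
\sum_j\pi_j\,\E_x\T(Q^x_j)\le3\eta.
\end{equation}

In both laws of Lemma~\ref{lem:pin}(a) the $dL$ vertices are independent and uniform. Let $j$ be heavy, and change the law of $L$ of them, or of all of them, to $\nu_j$. By \eqref{sizes} and \eqref{heavy}, the density of this change is at most $|\X|^{2rdL}\le N^{1/5}$. The error in (a) thus remains $O(N^{1/5-1/4})=o(1)$. It follows that, up to $o(1)$ in total variation,
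\[
\E\varpi_{\nu_j}^{\otimes\ell}=\E_x(Q^x_j)^{\otimes L},\qquad
\E(\varpi'_{\nu_j})^{\otimes\ell}=\E_x(\widehat Q^x_j)^{\otimes L},
\]
where $\widehat Q^x_j$ is the product of the $d$ marginals of $Q^x_j$. By Pinsker's inequality and \eqref{tc}, the left side of \eqref{classes} is at most $\sqrt{3L\eta/2}+o(1)$.

The last assertion follows from Lemma~\ref{lem:cav} applied to $\varpi'_{\nu_j}$. We lose at most $4$ by using \eqref{poly} twice, and at most $1$ by \eqref{classes} and the choice of $\eta$.
\end{proof}

\section{Removal of Spins and Proof of Theorem~\ref{thm:af}}\label{app:peel}

Let $A$ be the set of values of $\lfloor\delta N\rfloor$ independent uniform vertices. The \emph{deficit} of a sample on $N$ vertices is
\[
\mathcal D(\sG)=(\phi-\epsilon)N-\E_AF(\sG^A).
\]
Let $\mathcal B_N(y)$ be the set of pairings that have deficit at least $yN$ for some twist, and let $P_N(y)$ be its probability. For small $\delta$ we have $|F(\sG^A)-F(\sG)|\le C\delta N\le\epsilon N$. Every pairing with $\min_gF\le N(\phi-3\epsilon)$ then lies in $\mathcal B_N(\epsilon)$. Since $\epsilon$ is arbitrary, it suffices to prove that $P_N(\epsilon)\le N^{-cN}$.

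We will show that, for fixed $y\ge\epsilon$, fixed $\rho$ as in \eqref{sizes} and large $N$,
\begin{equation}\label{rec}
P_N(y)\le e^{-c_1rN}+e^{4\Lambda rN}\max_{N/2\le N'\le N}P_{N'}\big((1+w/2)y\big),
\end{equation}
where $dN'$ is even.

\emph{The procedure.} Let $G\in\mathcal B_N(y)$ be good, and fix a twist for which the deficit is at least $yN$. Start from $\sH=\sG$ and perform $\lfloor wN/L\rfloor$ steps of the following kind.

Take the classes given by Proposition~\ref{prop:classes} for the current $\sH$. Draw $j$ from $\pi$, and then draw $U=(u_1,\dots,u_L)$ independently from $\nu_j$. Accept the step if $j$ is heavy and if the $u_l$, together with all previously removed vertices, are distinct and span no edge or loop of $G$. A rejected step leaves $\sH$ unchanged.

In an accepted step, the edges at $U$ and their twists are still those of $\sG$. Delete these edges and declare the vertices of $U$ removed. For now they remain as isolated vertices. For each $l\le L/2$ and each $i$, join the former partners of $(u_{2l-1},i)$ and $(u_{2l},i)$. If $(v',i')$ was the partner of $(u,i)$, give it the new twist $g_{u,i}^{-1}g_{v',i'}$. The new edge then has weight $\psi(\tau_{u_{2l-1},i},\tau_{u_{2l},i})$. At most $2dwN$ edges are deleted or added in total, so the proposition applies at every step.

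\emph{The deficit survives.} During the procedure put
\[
\mathcal D(\sH)=(\phi-\epsilon)N_{\sH}-\E_AF(\sH^A),
\]
where $N_{\sH}$ counts the vertices not removed and $A$ is still drawn in $[N]$. Let $\sH'$ be the result of one step. The conditional mean of $\mathcal D(\sH')-\mathcal D(\sH)$ is the mean, over $j$, $U$ and $A$, of
\begin{equation}\label{step}
F(\sH^A)-F((\sH')^A)-(\phi-\epsilon)(N_{\sH}-N_{\sH'}).
\end{equation}
This quantity is bounded in absolute value by $CL$.

Suppose that the step is accepted and that $A$ contains no vertex of $U$ and no neighbor of one. Let $\varpi$ be the law of $(\tau_{u_l,i})$ under $\tilde\mu_{A\cup U}$. Then
\[
F(\sH^A)=F(\sH^{A\cup U})+\ln\varpi(\mathcal S),\qquad
F((\sH')^A)=F(\sH^{A\cup U})+\ln\varpi(\mathcal E),
\]
so \eqref{step} equals $Y(\varpi)-L(\phi-\epsilon)$. Given $j$ alone, the measure $\varpi$ is distributed as $\varpi_{\nu_j}$.

Each $u_l$ is marginally uniform. By \eqref{heavy}, two of them coincide or are adjacent with probability $o(1)$. Our supposition therefore fails with probability at most $CL(\delta+w+1/D)+o(1)$. By Proposition~\ref{prop:classes}, the mean of \eqref{step} is at least
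\[
5-CL^2(\delta+w+1/D)-o(1).
\]
For $\delta$, $1/D$ and $w$ small enough, this is nonnegative and each step is accepted with conditional probability at least $3/4$.

Thus the deficit is a submartingale with bounded increments. By Azuma's inequality, with probability $1-o(1)$ the final deficit is at least $yN-N^{2/3}$ and at least $wN/2$ vertices have been removed.

Discard the removed vertices and relabel the others in increasing order. We obtain a sample on $N'\ge(1-w)N\ge N/2$ vertices. The number of the draws defining $A$ that fall on these vertices differs from $\lfloor\delta N'\rfloor$ by $O(\sqrt N)$ in mean. So the deficit of the new sample, defined at its own size, differs from the final deficit above by $O(\sqrt N)$. Since $(1-w/2)(1+w/2)<1$, the new pairing lies in $\mathcal B_{N'}((1+w/2)y)$ with probability at least $1/2$.

\emph{Counting.} The \emph{record} $\mathcal R$ of the procedure lists, for each step, either the accepted tuple or the fact of rejection. By \eqref{heavy}, whatever the initial sample, a record with $k$ accepted steps has probability at most
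\[
\omega(\mathcal R)=\big(|\X|^{2r}/N\big)^{kL}.
\]
Summing over all records,
\[
\sum_{\mathcal R}\omega(\mathcal R)\le\big(1+|\X|^{2rL}\big)^{wN/L}\le e^{3\Lambda rN}.
\]
The final pairing $G_{\mathcal R}$ is determined by $G$ and $\mathcal R$. Fix $\mathcal R$, and take $G$ uniform, conditioned on the removed vertices spanning no edge or loop. The law of $G_{\mathcal R}$ is invariant under permutations of the remaining half-edges, so it is uniform. Therefore
\[
\tfrac12\,\PP\big(G\in\mathcal B_N(y),\ G\text{ good}\big)\le\sum_{\mathcal R}\omega(\mathcal R)\max_{N/2\le N'\le N}P_{N'}\big((1+w/2)y\big).
\]
Together with Lemma~\ref{lem:good}, this proves \eqref{rec}.

\emph{Iteration.} Put $y_k=(1+w/2)^k\epsilon$. Every deficit is at most $CN$, so there is a fixed $k$ for which $P_N(y_k)=0$ for all $N$. We now descend in $k$. Suppose that $P_N(y_{k+1})\le N^{-c'N}$ for some $c'>0$ and all large $N$. Choose
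\[
\rho=\min\Big\{\frac{c'}{16\Lambda},\frac1{10dL\Lambda}\Big\}.
\]
This does not affect $w$ or $c_1$. Then \eqref{rec} gives
\[
P_N(y_k)\le N^{-(c_1\rho-o(1))N}+N^{-(c'/4-o(1))N}.
\]
After finitely many steps we reach $P_N(\epsilon)\le N^{-cN}$ with $c>0$. This proves Theorem~\ref{thm:af}. \qed

\section{The Antiferromagnet and the Spin-Glass}\label{app:sg}

Here we prove Proposition~\ref{prop:sg} by comparing systems of sizes $N$ and $2N$. A comparison between these two sizes is also used in \cite{AL2}, to relate the maximum cut and the maximum bisection.

Put $t=\tanh\beta$. Add an edge $uv$ whose sign $J$ has mean $-\theta$, with $0\le\theta\le1$. The mean change of $\ln Z$ is
\begin{equation}\label{series}
\ln\cosh\beta-\sum_{k\ge1}\frac{t^k}{k}\,\E(-J)^k\,\langle\sigma_u\sigma_v\rangle^k.
\end{equation}
Each kernel $\langle\sigma_u\sigma_v\rangle^k$ is positive semidefinite and $\E(-J)^k\in\{\theta,1\}$, so \eqref{series} is CND. Hence Lemma~\ref{lem:int} applies after averaging over such signs.

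Theorem~1 of \cite{Sal} states in particular that a graph parameter converges, after division by $N$, on uniform $d$-regular pairings if it is additive over components and has bounded CND edge increments. With Azuma's inequality for the signs, this shows that $f_{typ}$ exists. Put $\phi_{SG}=-\beta f_{typ}$.

Fix a small $\kappa>0$. On a uniform pairing, give each edge independently one of four kinds:
\begin{itemize}
\item with probability $1-3\kappa$, an \emph{ordinary} coupling $\pm1$ of mean $-\theta$;
\item with probability $\kappa$, the coupling $0$;
\item with probability $\kappa$, the coupling $\pm1-y$, with a uniform sign;
\item with probability $\kappa$, the coupling $\pm1-z$, with a uniform sign.
\end{itemize}
Here $0\le z\le y\le1$. Let $p_N(\theta,y,z)=N^{-1}\E\ln Z$. The errors $o(1)$ below are uniform in $\theta,y,z$.

\emph{Two derivatives.} Choose an edge $uv$ uniformly, and let $\varrho=\langle\sigma_u\sigma_v\rangle$ be computed with its coupling set to zero. The law of $\varrho$ does not depend on the kind of that edge, so we may suppose that it is of the second kind. Given all edges of the other kinds, it is then a uniform pair among the remaining half-edges, whose number tends to infinity in probability. Positive semidefiniteness gives $\E\varrho^k\ge-o(1)$, uniformly in $k$. Direct differentiation gives
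\begin{align*}
-\partial_\theta p_N&=\frac d2(1-3\kappa)\sum_{k\ \rm odd}\frac{t^k}{k}\,\E\varrho^k,\\
-\partial_zp_N&=\frac d2\kappa\beta\Big[(1-t^2)\sum_{k\ \rm odd}t^{k-1}\E\varrho^k+O(\beta z)\Big].
\end{align*}
For the second formula, note that the correlation across an edge of coupling $\pm1$ is $(\varrho\pm t)/(1\pm t\varrho)$, and that it is $\beta$-Lipschitz in the coupling. Comparing the two series term by term,
\begin{equation}\label{diff}
-o(1)\le-\partial_\theta p_N\le-\frac{K_1}{\kappa}\,\partial_zp_N+K_2z+o(1),
\end{equation}
where $K_1,K_2>0$ depend only on $d$ and $\beta$.

\emph{Doubling.} We claim that
\begin{equation}\label{double}
p_{2N}(\theta,y,y)\ge p_N(\theta,y,0)-o(1).
\end{equation}
Split the $2N$ vertices into two equal halves and make three changes.

First, take the ordinary edges that cross between the halves, and pair their half-edges anew, uniformly inside each half. By Lemma~\ref{lem:int}, $\E\ln Z$ increases by at most $o(N)$.

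Second, the only interactions left between the halves now have couplings $\pm1-y$. As a function of the common shift of these couplings, $\E\ln Z$ is convex. It is also even, as one sees by reversing all spins in one half. Setting this shift to zero therefore does not increase it.

Third, pair these half-edges anew inside each half, again by Lemma~\ref{lem:int}.

The two halves no longer interact, and the law of each is invariant under permutations of its half-edges. In each half, the numbers of ordinary, shifted and unshifted edges are within $O(\sqrt N)$ in mean of $(1-3\kappa)dN/2$, $\kappa dN/2$ and $\kappa dN/2$. Given these numbers, a half has the same law as the model defining $p_N(\theta,y,0)$, and $\E\ln Z$ is Lipschitz in them. This proves \eqref{double}.

\emph{Conclusion.} Fix $y>0$ and let $\bar p_N(z)=\int_0^1p_N(\theta,y,z)\,d\theta$. The sequence $\bar p_N(y)$ is bounded. Hence $\bar p_{2N}(y)\le\bar p_N(y)+o(1)$ along a subsequence of the powers of two. Along it, \eqref{double} gives $\bar p_N(0)-\bar p_N(y)\le o(1)$. Integrate \eqref{diff} over $0\le\theta\le1$ and $0\le z\le y$, and divide by $y$:
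\[
-o(1)\le\frac1y\int_0^y\big[p_N(0,y,z)-p_N(1,y,z)\big]\,dz\le K_2y+o(1).
\]
The middle term is $\phi_{SG}-\phi+O(\kappa)+o(1)$, with a constant depending only on $d$ and $\beta$. Letting $N\to\infty$ along the subsequence and then $y,\kappa\to0$, we obtain $\phi_{SG}=\phi$. \qed

\end{document}
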